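# Shortcuts for Landau: the sharp range of the Landau metric and of its JKO scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational particle method of Huang and Wang [8] advances the homogeneous Landau equation by minimizing the entropy plus a squared Landau distance. It is posed for all interaction exponents $\gamma\in[-d-1,1]$. We ask for which $\gamma$ this distance separates points, and find that in every dimension $d\ge2$ the answer is $-5<\gamma\le0$. For all hard potentials, and for $\gamma\le-5$, any two rapidly decaying densities with the same momentum and energy are at distance zero, even along paths of smooth positive densities. The exact JKO step then returns the Maxwellian, however small the time step. For $-5<\gamma\le0$ we prove a dimension-free lower bound on the distance and show that the JKO step is consistent with the Landau equation. For hard potentials we also find the exact order, $N^{-\gamma/4}$, of the distance computed with $N$ particles.

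## 1 Introduction

Grazing collisions in a spatially uniform plasma are described by the Landau equation
$$\partial_tf=Q(f,f):=\nabla\cdot\int_{\mathbb R^d}A(v-v_*)\,(f_*\nabla f-f\nabla_*f_*)\,dv_*,\qquad A(z)=|z|^{\gamma+2}\Pi(z).$$
Here $d\ge2$, a star denotes evaluation at $v_*$, and $\Pi(z)$ is the orthogonal projection onto $z^\perp$. The potential is hard if $0<\gamma\le1$, Maxwellian if $\gamma=0$, and soft if $\gamma<0$.

Building on Erbar's work on the Boltzmann equation [6], Carrillo, Delgadino, Desvillettes and Wu [3] interpreted this equation as the gradient flow of $H(f)=\int f\log f$ for a distance $d_L$ of Benamou–Brenier type [2]. They constructed $d_L$ for $\gamma\in[-4,0]$ and showed that it controls weak convergence [3, Theorem 7]. An and Ying [1] obtained a conditional lower bound for an isotropic analogue. Duong and He [5] recently extended the variational characterization of solutions to regularized kernels with any $\gamma\le1$. Their theorem concerns the action of a given curve, and they treat the associated distance formally.

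On the numerical side, Huang and Wang [8] rewrote the distance as
$$d_L^2(f_0,f_1)=\inf_{f,s}\int_0^1\frac12\iint(s-s_*)\cdot A\,(s-s_*)\,ff_*,\qquad \partial_tf=\nabla\cdot\Big(f\int A\,(s-s_*)f_*\Big),\tag{1.1}$$
and discretized the resulting JKO scheme [11] with particles. The same scheme is the collision solver in [9]. Its consistency is derived in [8] from optimality conditions, by a formal calculation in which the value of $\gamma$ plays no role.

The mobility in (1.1) is created by the distribution that is being transported. A path may therefore prepare a highly mobile state, travel cheaply, and then undo the preparation. We ask when such detours make the infimum vanish. To our knowledge, neither vanishing nor positivity was known for any exponent outside $[-4,0]$. The table gives the answer, with $d_N$ the $N$-particle distance between approximations of two different densities.

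| Exponent | $d_L$ | $d_N$ as $N\to\infty$ | Exact JKO step |
|---|---|---|---|
| $0<\gamma\le1$ | zero | of order $N^{-\gamma/4}$ | returns the Maxwellian |
| $-5<\gamma\le0$ | positive | bounded below | consistent with $Q$ |
| $\gamma\le-5$ | zero | tends to zero | returns the Maxwellian |

Within the range of [8], the exact scheme in dimensions two and three thus fails precisely for hard potentials. For the Coulomb exponent $\gamma=-d$, it fails precisely when $d\ge5$.

To see where the thresholds come from, note that the mobility of a smooth observable is bounded in terms of
$$\iint|v-v_*|^{\gamma+2}\min(1,|v-v_*|^2)\,ff_*.\tag{1.2}$$
Mass and energy control (1.2) exactly when $-4\le\gamma\le0$. If $\gamma>0$, a mass $m$ at speed $R$ has energy $mR^2$ but contributes $mR^{2+\gamma}$. We show that two fast particles are cheap to launch and suffice to make all other motion cheap.

If $\gamma<-4$, a tight cluster makes (1.2) large, which suggests a second threshold at $-4$. However, a cluster cannot move its own centre of mass. Momentum has to be carried across the gaps between clusters, and the best carrier turns out to be a straight wire of particles. On a wire, (1.2) behaves like $\int_0^1r^{\gamma+4}dr$, which diverges when $\gamma\le-5$. To rule out better shortcuts, we replace linear observables by a nonlinear functional whose gradient is nearly constant on every cluster.

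Vanishing geodesic distance is known in other settings from Michor and Mumford [14]; see also [10]. Several of our tools are borrowed. We use sup-convolution [12] and the measure estimate for contact points of sliding parabolas [15]. The three-point construction rests on the parallel rigidity of triangles [16] and is close in spirit to Desvillettes' entropy dissipation estimate [4]. The wire estimate is a unit-flow bound from the theory of electrical networks [13]. Collisions are written as rotations in [7], and their compatibility with Gaussian smoothing is exploited in [5].

Section 2 fixes the definitions. Section 3 proves the lower bounds, Section 4 constructs the shortcuts, and Section 5 treats the JKO step. Two technical proofs are deferred to the appendices.

## 2 Variational formulation

This section defines the distance for measures and for particles. Throughout, $\gamma\le1$ and $z=v-v_*$, and integrands are set to zero on $\{z=0\}$.

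### 2.1 The Landau metric and the JKO step

After a translation and a dilation, we may work in the set $\mathcal P$ of probability measures with mean zero and $\int|v|^2d\mu=1$. Let $M$ be the Maxwellian in $\mathcal P$. Put
$$q=\max(2,2-\gamma),$$
and let $\mathcal P^\circ$ consist of the measures in $\mathcal P$ that have a finite $q$-th moment and are not concentrated on a line. For hard potentials, every density in $\mathcal P$ belongs to $\mathcal P^\circ$. We write $W_q$ for the Wasserstein distance of order $q$.

**Definition 1.** A *path* is a weakly continuous curve $(\mu_t)_{0\le t\le1}$ in $\mathcal P$, together with a Borel field $J_t(v,v_*)=-J_t(v_*,v)$ perpendicular to $z$. We require $\int_0^1\iint\min(1,|z|)|J_t|\,d\mu_td\mu_tdt<\infty$ and, in the sense of distributions in $t$,
$$\frac d{dt}\int\varphi\,d\mu_t=\frac12\iint(\nabla\varphi-\nabla\varphi_*)\cdot J_t\,d\mu_td\mu_t\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d).\tag{2.1}$$
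The *speed* $\|J_t\|$ is given by $\|J_t\|^2=\frac12\iint|z|^{-\gamma-2}|J_t|^2d\mu_td\mu_t$, and the *length* is $\int_0^1\|J_t\|dt$. The distance $d_L(\mu,\nu)$ is the infimum of the lengths of paths from $\mu$ to $\nu$.

With the control $|z|^{-1-\gamma/2}J$ and a reparametrization of time, this is the definition in [3, 8], at fixed momentum and energy. The form (1.1) corresponds to $J=-A(s-s_*)$; see Remark 2. Set
$$\mathcal E_\mu(s,s')=\frac12\iint(s-s_*)\cdot A(z)(s'-s'_*)\,d\mu\,d\mu,\qquad\mathcal E_\mu(s)=\mathcal E_\mu(s,s).$$

**Problem 1 (JKO step).** Given $f\in\mathcal P$ and $\tau>0$, minimize over $g\in\mathcal P$
$$E_\tau(g)=\frac{d_L^2(f,g)}{2\tau}+H(g).$$

In the notation of [8], $\tau=C_\gamma\Delta t$.

### 2.2 Lagrangian paths and particles

Let $Z$ be a random vector on a probability space $\Omega$. Write $Z_*=Z(\omega_*)$ for an independent copy and $\mathbb E_*$ for the expectation in $\omega_*$. A *force* is an integrable field $\mathsf J(\omega,\omega_*)$ that is antisymmetric, perpendicular to $Z-Z_*$, and zero where $Z=Z_*$. Its speed is given by $\|\mathsf J\|^2=\frac12\mathbb E\,|Z-Z_*|^{-\gamma-2}|\mathsf J|^2$.

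A *Lagrangian path* is a Lipschitz curve $Z_t$ in $L^q$, with laws in $\mathcal P$, such that $\dot Z_t=\mathbb E_*\mathsf J_t$ for forces $\mathsf J\in L^1([0,1]\times\Omega^2)$. Conditioning $\mathsf J$ on $(t,Z_t,Z_{t*})$ gives a path in the sense of Definition 1. By Jensen's inequality, this does not increase the speed.

A *particle path* is a Lagrangian path on $\Omega=\{1,\dots,N\}$ with the uniform measure. Explicitly,
$$\dot X_i=\frac1N\sum_jJ_{ij},\qquad\|J\|^2=\frac1{N^2}\sum_{i<j}|X_i-X_j|^{-\gamma-2}|J_{ij}|^2.\tag{2.2}$$
We call it *tame* if its forces are bounded and vanish whenever $|X_i-X_j|\le\delta$, for some $\delta>0$ depending on the path.

**Problem 2 (particle distance).** Given configurations $X,Y$ of $N$ points with empirical measures $\mu_X,\mu_Y\in\mathcal P$, find the infimum $d_N(X,Y)$ of the lengths of particle paths from $X$ to a relabelling of $Y$.

By Lagrange multipliers, the cheapest forces producing given velocities have the form $J_{ij}=-A(X_i-X_j)(s_i-s_j)$. Hence $d_N^2$ is the minimized transport term of [8, Problem 3], with one score vector for each particle. Clearly $d_L(\mu_X,\mu_Y)\le d_N(X,Y)$.

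## 3 Lower bounds

In this section we bound the Landau distance from below by
$$\zeta(\mu,\nu)=\sup_{|e|=1,\ y\in\mathbb R}|U^e_\mu(y)-U^e_\nu(y)|,\qquad U_\mu^e(y)=\int(e\cdot v-y)_+\,d\mu(v).$$
The function $U^e_\mu$ is convex with slopes in $[-1,0]$, and its second derivative is the law of $e\cdot v$. By the Cramér–Wold theorem, $\zeta$ is a metric on $\mathcal P$, and convergence in $\zeta$ implies weak convergence.

### 3.1 A nonlinear test functional

Fix $e$, omit it from the notation, and write $b=e\cdot v$. For $\Lambda>0$ let
$$V_\mu(x)=\max_y\Big\{U_\mu(y)-\frac\Lambda2(y-x)^2\Big\},$$
and let $y_\mu(x)$ be the smallest maximizer. The next lemma says that these contact points avoid concentrations of $\mu$.

**Lemma 1.** For all $\mu\in\mathcal P$, $x,x'\in\mathbb R$ and $r>0$:

(a) $0\le V_\mu-U_\mu\le1/(2\Lambda)$ and $|y_\mu(x)-x|\le1/\Lambda$;

(b) $\mu\{|b-y_\mu(x)|\le r\}\le4\Lambda r$;

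(c) $|y_\mu(x')-y_\mu(x)|\ge|x'-x|$. In particular, the image of Lebesgue measure under $y_\mu$ is at most Lebesgue measure.

*Proof.* The first part of (a) holds because $U_\mu$ is 1-Lipschitz. At $y=y_\mu(x)$, maximality gives
$$\int(2r-|b-y|)_+\,d\mu=U_\mu(y+2r)+U_\mu(y-2r)-2U_\mu(y)\le4\Lambda r^2,$$
which proves (b). The law of $b$ thus has no atom at $y$. So $U_\mu$ is differentiable there and $x=y-U_\mu'(y)/\Lambda$, which completes (a).

For $x<x'$, adding the two maximality inequalities shows that $y\le y':=y_\mu(x')$. By convexity, $x'-x=y'-y-(U_\mu'(y')-U_\mu'(y))/\Lambda\le y'-y$. ∎

For $\psi\in L^1\cap L^\infty(\mathbb R)$ define
$$\Phi(\mu)=\int\psi(x)\big(V_\mu(x)-(-x)_+\big)dx,\qquad s_\mu(v)=e\int\psi(x)\mathbf 1_{\{y_\mu(x)<b\}}\,dx.\tag{3.1}$$
The subtracted term only serves to make the integral converge. By Lemma 1(c),
$$|s_\mu(v)-s_\mu(v_*)|\le\min(\|\psi\|_1,\|\psi\|_\infty|z|).\tag{3.2}$$
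The field $s_\mu$ plays the role of the gradient of $\Phi$. The following chain rule is proved in Appendix A.

**Proposition 2.** Along every path,
$$\Phi(\mu_1)-\Phi(\mu_0)=\frac12\int_0^1\iint\big(s_{\mu_t}(v)-s_{\mu_t}(v_*)\big)\cdot J_t\,d\mu_td\mu_tdt.$$
By the Cauchy–Schwarz inequality, $|\Phi(\mu_1)-\Phi(\mu_0)|$ is therefore at most the length times $\sup_t\mathcal E_{\mu_t}(s_{\mu_t})^{1/2}$.

For singular kernels we need more than (3.2). Suppose that $\beta:=-\gamma-3>0$. For $b_*<b$, the Cauchy–Schwarz inequality and Lemma 1(c) give
$$|s_\mu(v)-s_\mu(v_*)|^2\le(b-b_*)\int\psi^2\,\mathbf 1_{\{b_*\le y_\mu(x)<b\}}\,dx.$$
Also $|z|^{\gamma+2}\le(b-b_*)^{\gamma+2}$. Put $\pi_x(r)=(\mu\otimes\mu)\{b_*\le y_\mu(x)<b\le b_*+r\}$. For $0<\delta\le\infty$, the layer-cake formula yields
$$\frac12\iint_{|z|\le\delta}|z|^{\gamma+2}|s_\mu(v)-s_\mu(v_*)|^2d\mu\,d\mu\le\int\psi(x)^2\int_0^\infty\beta r^{-\beta-1}\pi_x(\min(r,\delta))\,dr\,dx.\tag{3.3}$$
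The number $\pi_x(r)$ is at most the product of two masses whose sum is at most $4\Lambda r$, by Lemma 1(b). Hence
$$\pi_x(r)\le\min(1,2\Lambda r)^2.\tag{3.4}$$

### 3.2 Non-degeneracy

Let
$$\kappa_n=\frac1n\sum_{k=1}^n(k/n)^{\gamma+4}.$$
This is of order $\log n$ when $\gamma=-5$, and of order $n^{-\gamma-5}$ when $\gamma<-5$.

**Theorem 3.** Let $\mu,\nu\in\mathcal P$, and let $X,Y$ be as in Problem 2.

1. If $-5<\gamma\le0$, then
$$d_L(\mu,\nu)\ge\frac{\sqrt{5+\gamma}}{23}\,\zeta(\mu,\nu)^{\max(1,|\gamma|/2)}.$$
2. If $0<\gamma\le1$, then $d_N(X,Y)\ge\frac14(2N)^{-\gamma/4}\,\zeta(\mu_X,\mu_Y)$.
3. If $\gamma\le-5$, then $d_N(X,Y)\ge c_\gamma\,\kappa_N^{-1/2}\,\zeta(\mu_X,\mu_Y)^{|\gamma|/2}$ with $c_\gamma>0$.

*Proof.* In parts 2 and 3 put $\mu=\mu_X$ and $\nu=\mu_Y$. Suppose that $\zeta_0=|U^e_\mu(y_0)-U^e_\nu(y_0)|>0$. It suffices to prove the bounds with $\zeta_0$ in place of $\zeta$.

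Let $\psi$ be the indicator of the interval of length $\zeta_0$ centred at $y_0$, and take $\Lambda=2/\zeta_0$. The function $U_\mu-U_\nu$ is 1-Lipschitz, so on this interval it has constant sign and modulus at least $\zeta_0/2$. Lemma 1(a) gives $|\Phi(\mu)-\Phi(\nu)|\ge\zeta_0^2/4$. By Proposition 2, every path from $\mu$ to $\nu$ has length at least
$$\tfrac14\zeta_0^2\,\mathcal E^{-1/2},\qquad\mathcal E=\sup_t\mathcal E_{\mu_t}(s_{\mu_t}).\tag{3.5}$$

If $-2\le\gamma\le0$, then (3.2) and $\iint|z|^2d\mu_td\mu_t=2$ give $\mathcal E\le\zeta_0^2$. If $-4\le\gamma\le-2$, then (3.2) gives $\mathcal E\le\zeta_0^{\gamma+4}/2$. If $-5<\gamma<-4$, then $\beta<2$, and (3.3)–(3.4) give
$$\mathcal E\le\zeta_0(2\Lambda)^\beta\Big(1+\frac\beta{2-\beta}\Big)\le\frac{32\,\zeta_0^{\gamma+4}}{5+\gamma}.$$
Part 1 follows from (3.5), since $4\sqrt{32}<23$.

Along a particle path, $|z|^2\le2N$. For $\gamma>0$, (3.2) therefore gives $\mathcal E\le(2N)^{\gamma/2}\zeta_0^2$, which proves part 2.

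For an empirical measure, $\pi_x(r)$ is a multiple of $N^{-2}$. By (3.4) it vanishes when $2\Lambda r<1/N$. Hence, for $\gamma\le-5$,
$$\mathcal E\le\zeta_0(2\Lambda)^\beta\Big(1+\beta\int_{1/N}^1r^{\gamma+4}dr\Big)\le C_\gamma\kappa_N\zeta_0^{\gamma+4},$$
which proves part 3. ∎

## 4 Construction of shortcuts

We now show that the distance vanishes for all remaining exponents. We first realize arbitrary conservative velocities by forces. We then build short particle paths and smooth them.

### 4.1 Steering with three particles

For $K\ge1$, let $T_K$ be the open set of triples $\mathbf x=(x_1,x_2,x_3)$ with $|x_k|<K$ that span a triangle of area greater than $1/K$.

**Lemma 4.** For each $K$ there are $C,\delta>0$ such that the following holds for all $\mathbf x\in T_K$.

(a) There are matrices $P_1(v),P_2(v),P_3(v)$, continuous in $(\mathbf x,v)$ and $C$-Lipschitz on $\{|v|\le1\}$, such that
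$$\sum_kP_k(v)=I,\qquad\operatorname{ran}P_k(v)\perp v-x_k,\qquad|P_k(v)|\le C|v-x_k|\,\mathbf 1_{\{|v-x_k|>\delta\}}.$$

(b) Suppose that $\sum_kr_k=0$ and $\sum_kx_k\cdot r_k=0$. Then there are vectors $G_{kl}=-G_{lk}\perp x_k-x_l$, continuous in $(\mathbf x,r)$, with $\sum_lG_{kl}=r_k$ and $|G|\le C|r|$.

*Proof.* (a) Let $A_0(z)=|z|^2\Pi(z)$, so that $\xi\cdot A_0(z)\xi=|z\wedge\xi|^2$. By compactness of $\overline{T_K}$, there is $c>0$ such that
$$\sum_kA_0(v-x_k)\ge\frac13\sum_{k<l}A_0(x_k-x_l)\ge2cI\qquad\text{for all }v.$$
Take $12\delta^2=c$ and a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $|z|\le\delta$ and to $1$ for $|z|\ge2\delta$. Then $D(v)=\sum_k(\chi A_0)(v-x_k)\ge cI$. Set $P_k(v)=(\chi A_0)(v-x_k)D(v)^{-1}$. Since $A_0^2=|z|^2A_0$, we have $|P_k(v)u|^2\le|v-x_k|^2\,u\cdot D(v)^{-1}u$. The other properties are immediate.

(b) Consider the map $g\mapsto\big(\sum_{l\ne k}\Pi(x_k-x_l)g_{kl}\big)_k$ on antisymmetric families $g$. A triple $(s_k)$ is orthogonal to its range exactly when $s_k-s_l\parallel x_k-x_l$ for all $k,l$. For a non-degenerate triangle, this means that $s_k=a+\lambda x_k$ for some $a\in\mathbb R^d$ and $\lambda\in\mathbb R$. The range is therefore the stated space. The rank is constant, so the pseudo-inverse is continuous and bounded on $\overline{T_K}$. ∎

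Call a random vector $Z$ with law in $\mathcal P$ *$K$-regular* if $\|Z\|_q<K$ and three independent copies of $Z$ lie in $T_K$ with probability greater than $1/K$. The sets of $K$-regular laws are $W_q$-open and increase to $\mathcal P^\circ$. Consequently, each $W_q$-compact subset of $\mathcal P^\circ$ has a neighbourhood of positive radius on which one $K$ works.

Call $u$ *tangent* at $Z$ if $\mathbb Eu=0$ and $\mathbb E\,Z\cdot u=0$. The velocity of a Lipschitz curve with laws in $\mathcal P$ is tangent. So is the velocity produced by any particle forces.

**Lemma 5.** Let $Z$ be $K$-regular and let $u\in L^q$ be tangent at $Z$. There is a force with $\mathbb E_*\mathsf J=u$ and $\|\mathsf J\|\le C_K\|u\|_q$. It vanishes where $|Z-Z_*|\le\delta_K$, depends measurably on parameters, and is bounded if $Z$ and $u$ are.

*Proof.* Take independent $\omega_1,\omega_2,\omega_3$. Put $x_k=Z(\omega_k)$ and $\rho=\mathbf 1_{T_K}(\mathbf x)/\mathbb P(\mathbf x\in T_K)$, so that $\rho\le K$. For $\mathbf x\in T_K$ let
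$$F_k(\omega)=P_k(Z(\omega))u(\omega),\qquad r_k=\mathbb E_\omega F_k.$$
Then $|r|\le C\|u\|_2$, $\sum r_k=\mathbb Eu=0$ and $\sum x_k\cdot r_k=\mathbb E\,Z\cdot u=0$. Let $G$ be given by Lemma 4(b), and define
$$R(\omega,\omega_*)=\sum_k\mathbb E[\rho F_k(\omega)\mid\omega_k=\omega_*]+\sum_{k<l}\mathbb E[\rho G_{kl}\mid\omega_k=\omega,\ \omega_l=\omega_*].$$
Each expectation is over the $\omega_j$ that are not fixed. Then $\mathsf J(\omega,\omega_*)=R(\omega,\omega_*)-R(\omega_*,\omega)$ is a force, and
$$\mathbb E_*\mathsf J=u+\sum_k\mathbb E\Big[\rho\Big(\sum_lG_{kl}-r_k\Big)\,\Big|\,\omega_k=\omega\Big]=u.$$
Lemma 4(a) gives $|Z-x_k|^{-\gamma-2}|F_k|^2\le C(1+|Z|)^{q-2}|u|^2$. The sides of triangles in $T_K$ are bounded above and below. Jensen's and Hölder's inequalities now give the bound on the speed. The remaining properties can be read from the formula. ∎

Write $\mathcal N(Z)=(Z-\mathbb EZ)/\|Z-\mathbb EZ\|_2$.

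**Corollary 6.** For $\mu\in\mathcal P^\circ$ there are $\varepsilon_0,C>0$ with the following property. Let $X,Y$ have laws in $\mathcal P$, with $W_q(\operatorname{law}X,\mu)\le\varepsilon_0$ and $\|X-Y\|_q\le\varepsilon_0$. Then $Z_t=\mathcal N((1-t)X+tY)$ is a Lagrangian path of length at most $C\|X-Y\|_q$. For particles it is tame.

*Proof.* For $\varepsilon_0\le1/2$, the norm by which we divide lies in $[1/2,1]$. Thus $\|\dot Z_t\|_q\le C\|X-Y\|_q$, and the law of $Z_t$ stays within $C\varepsilon_0$ of $\mu$. For small $\varepsilon_0$, Lemma 5 applies with a fixed $K$. ∎

In the next two subsections, $\mu,\nu\in\mathcal P^\circ$. Each of $X^N$ and $Y^N$ consists of $N$ distinct points. Their empirical measures lie in $\mathcal P$ and converge in $W_q$ to $\mu$ and $\nu$.

### 4.2 Hard potentials

**Theorem 7.** Let $0<\gamma\le1$. There is $C$ such that, for large $N$, a tame path of length at most $CN^{-\gamma/4}$ joins $X^N$ to a relabelling of $Y^N$. If $\mu\ne\nu$, then for some $c>0$ and all large $N$,
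$$cN^{-\gamma/4}\le d_N(X^N,Y^N)\le CN^{-\gamma/4}.$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound, put $x_i=N^{-1/2}X_i$ and $F_{ij}=N^{-3/2}J_{ij}$. Then $\sum x_i=0$, $\sum|x_i|^2=1$, and (2.2) becomes
$$\dot x_i=\sum_jF_{ij},\qquad\|J\|^2=N^{-\gamma/2}S,\qquad S=\sum_{i<j}|x_i-x_j|^{-\gamma-2}|F_{ij}|^2.$$
We must find a path with $\int\sqrt S\,dt$ bounded independently of $N$.

*Step 1: launching two particles.* Choose non-collinear points $v_0,v_1,v_2$ in the support of $\mu$. Let $B$ be the skew matrix that acts as a quarter turn on $\operatorname{span}(v_1-v_0,v_2-v_0)$ and vanishes on its orthogonal complement. Put $w_k=B(v_k-v_0)$ for $k=1,2$. Fix $\rho>0$ so small that the balls of radius $\rho$ about the $v_k$ are disjoint, and that $|w_k'-w_k|\le3\rho$ for $k=1,2$ implies
$$w_k\cdot w_k'\ge\tfrac12|w_k|^2,\qquad|w_1'\wedge w_2'|\ge\tfrac12|w_1\wedge w_2|.\tag{4.1}$$

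There is $c_0>0$ such that, for large $N$, each ball contains at least $2n+3$ points of $X^N$, where $n=\lceil c_0N\rceil$. Among the particles in these balls, give label 1 to a maximizer of $w_1\cdot X_i$. Among the others, give label 2 to a maximizer of $w_2\cdot X_i$, and give label 3 to any further one. From the rest, choose four disjoint groups of $n$ particles: $I_1^+$ and $I_2^+$ in the ball about $v_0$, and $I_k^-$ in the ball about $v_k$.

For $k=1,2$ and $j\in I_k^\pm$, set $\xi_j=\pm n^{-1/2}$ and $F_{jk}=-F_{kj}=\xi_jB(x_j-x_k)$. All other forces are zero. This gives the linear system
$$\dot x_j=\xi_jB(x_j-x_k),\qquad\dot x_k=-B\sum_{j\in I_k^+\cup I_k^-}\xi_jx_j.$$
It conserves $\sum|x_i|^2$, so $|\dot x_j|\le2n^{-1/2}$ and $|\ddot x_k|\le4$. With $\alpha=\sqrt{n/N}\ge\sqrt{c_0}$, we have $|\dot x_k(0)-\alpha w_k|\le2\rho\alpha$. Therefore
$$|\dot x_k(t)-\alpha w_k|\le3\rho\alpha\qquad\text{for }0\le t\le t_0:=\rho\sqrt{c_0}/4.\tag{4.2}$$

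For $j\in I_k^\pm$, the quantity $w_k\cdot(x_k-x_j)$ is initially non-negative, by the choice of labels. Its derivative is at least $\frac12\alpha|w_k|^2-2|w_k|n^{-1/2}$. For large $N$ we obtain $|x_k-x_j|\ge ct$, and so
$$S\le4(ct)^{-\gamma},\qquad\int_0^{t_0}\sqrt S\,dt\le C.$$
Interacting particles start at distinct points and never meet, so this path is tame. The initial points $x_1,x_2,x_3$ are $O(N^{-1/2})$. By (4.1) and (4.2), at time $t_0$ they form a triple in $T_K$, with $K$ independent of $N$.

*Step 2: moving all the other particles.* Apply Step 1 to $Y^N$ as well. It remains to join two configurations whose first three points lie in a fixed $T_K$. If $d=2$, relabel one of them so that the two triangles have the same orientation.

The set of non-degenerate triangles, with a given orientation if $d=2$, is open and connected. By compactness, the two triangles can be joined by a $K'$-Lipschitz curve in $T_{K'}$, with $K'$ depending only on $K$. Interpolate the other particles linearly. Then subtract the mean and rescale so that $\sum|x_i|^2=1$. The norm by which we divide is bounded above, and it is bounded below because of the triangle. We obtain a curve whose velocity $u=\dot x$ satisfies $\sum|u_i|^2\le C$ and whose first three points stay in a fixed $T_{K''}$.

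Let particle $k\in\{1,2,3\}$ exert the force $P_k(x_i)u_i$ on every particle $i$, noting that $P_k(x_k)=0$. Each particle $i$ then receives the total force $u_i$. Particle $k$ also receives the reaction $-r_k$, where
$$r_k=\sum_iP_k(x_i)u_i=\sum_i\big(P_k(x_i)-P_k(0)\big)u_i,\qquad|r_k|\le C\sum_i|x_i||u_i|\le C.$$
Here we used $\sum u_i=0$. Since $\sum r_k=0$ and $\sum x_k\cdot r_k=\sum x_i\cdot u_i=0$, Lemma 4(b) cancels these reactions with bounded forces within the triangle.

All interacting pairs are separated by a fixed positive distance, so $S\le C\sum|u_i|^2+C\le C$. Following the first launch, this curve, and the reverse of the second launch gives the required path. ∎

**Remark 1.** Between approximations of a fixed $f\neq M$ and of $M$, the term $d_N^2/(2\tau)$ has order $N^{-\gamma/2}/\tau$. It can offset the entropy gain $H(f)-H(M)$ only if $\tau\lesssim N^{-\gamma/2}$. Adding particles at a fixed time step thus makes a jump to equilibrium cheaper.

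### 4.3 Very soft potentials

**Theorem 8.** Let $\gamma\le-5$. Then $X^N$ can be joined to a relabelling of $Y^N$ by tame paths whose lengths tend to zero.

*Proof. Step 1: a fixed skeleton.* Fix a small $\varepsilon>0$. Choose $N_0$ so that the empirical measures of $X^{N_0}$ and $Y^{N_0}$ lie in $\mathcal P^\circ$, within $W_q$-distance $\varepsilon$ of $\mu$ and $\nu$. Realize them as independent random vectors $X',Y'$ on $m=N_0^2$ equally likely points, and put
$$\bar X(t)=\cos(\pi t/2)X'+\sin(\pi t/2)Y'.$$
The covariance of $\bar X(t)$ is a convex combination of those of $X'$ and $Y'$. It therefore has trace one and rank at least two, and the laws form a compact subset of $\mathcal P^\circ$. By Lemma 5, $\bar X$ is a tame $m$-particle path, with forces $\bar J_{ab}$. In Steps 2 and 3, constants may depend on this path, but not on $\eta$ or $N$.

*Step 2: wires.* Let $\eta>0$ be small, $N\ge2/\eta$ and $n=\lfloor\eta N\rfloor$. For each $a<b$, place $n-1$ particles at
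$$(1-i/n)\bar X_a(t)+(i/n)\bar X_b(t),\qquad0<i<n.$$
Divide the remaining particles as evenly as possible into $m$ clusters, located at the points $\bar X_a(t)$. Each cluster has mass $1/m+O(\eta)$ and at least $n$ members.

Apply $\mathcal N$ and call the result $Z_t$. This changes positions and velocities by $O(\eta)$, and it preserves the direction and equal spacing of each wire. The law of $Z_t$ is within $W_q$-distance $C\eta^{1/q}$ of that of $\bar X(t)$. In particular, $Z_t$ is $K$-regular for a fixed $K$.

Write $J_{ij}=N^2F_{ij}$ and $p=-\gamma-2$. Then $\sum_jF_{ij}=\dot X_i/N$, and $\|J\|^2=N^2\sum_{i<j}|X_i-X_j|^p|F_{ij}|^2$.

Consider the wire from cluster $a$ to cluster $b$, of length $\ell\le C$. We transmit along it the transverse force $F=\bar J_{ab}/m^2$. Number its interior particles $1,\dots,n-1$. Give the numbers $1-n,\dots,0$ to members of cluster $a$, and $n,\dots,2n-1$ to members of cluster $b$. Put
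$$F_{i,i+k}=\frac{\theta_k}kF\quad(1\le k\le n,\ \ 1-k\le i\le n-1),\qquad\theta_k=\frac{(k/n)^{2-p}}{n\kappa_n}.$$
For each $k$, an interior particle is once a left end and once a right end, so it receives no net force. Since $\sum\theta_k=1$, cluster $a$ receives $F$ and cluster $b$ receives $-F$. For each $k$ there are at most $2n$ pairs, each at distance at most $k\ell/n$. The squared speed is thus at most
$$2nN^2|F|^2\sum_{k=1}^n\Big(\frac{k\ell}n\Big)^p\frac{\theta_k^2}{k^2}=2\Big(\frac Nn\Big)^2\frac{\ell^p|F|^2}{\kappa_n}.$$
Average these forces over all permutations within the clusters. This shares the force equally among the members of a cluster and, by convexity, does not increase the speed.

*Step 3: correction.* The forces of all wires together have speed at most $C\eta^{-1}\kappa_n^{-1/2}$. They produce the velocity $\dot{\bar X}_a+O(\eta)$ on cluster $a$ and zero on the wires. The difference between $\dot Z_t$ and this velocity is tangent. It is $O(\eta)$ on the clusters and $O(1)$ on the wires, which have mass $O(\eta)$. Lemma 5 supplies it at speed $C\eta^{1/q}$. Thus $Z_t$ is a particle path of length at most
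$$C\eta^{-1}\kappa_n^{-1/2}+C\eta^{1/q}.$$
It is tame, because a wire carries force only when its length is bounded below.

*Step 4: the endpoints.* Choose $\eta$ so that the terms $C\eta^{1/q}$ above are at most $\varepsilon$. Since $\kappa_n\to\infty$, the length is at most $2\varepsilon$ for large $N$. After relabelling, the endpoints are within $L^q$-distance $3\varepsilon$ of $X^N$ and $Y^N$. Corollary 6 closes both gaps at cost $C'\varepsilon$, where $C'$ depends only on $\mu$ and $\nu$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### 4.4 From particles to densities

**Theorem 9.** Let $0<\gamma\le1$ or $\gamma\le-5$. Then
$$d_L(\mu,\nu)=0\qquad\text{for all }\mu,\nu\in\mathcal P^\circ.$$
This remains true if paths must have an integrable field $J$ and a smooth positive density at every time $0<t<1$.

*Proof.* Sequences $X^N,Y^N$ as above exist: sample, perturb slightly, and apply $\mathcal N$. Given a small $\varepsilon>0$, Theorems 7 and 8 provide a tame path $(X_i,J_{ij})$ of length at most $\varepsilon$ whose endpoints are within $W_q$-distance $\varepsilon$ of $\mu$ and $\nu$. With $z_{ij}=X_i-X_j$, put
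$$B_{ij}=\frac{J_{ij}\otimes z_{ij}-z_{ij}\otimes J_{ij}}{|z_{ij}|^2},$$
and put $B_{ij}=0$ when $J_{ij}=0$. These matrices are bounded and skew. They satisfy $B_{ij}=B_{ji}$ and $B_{ij}z_{ij}=J_{ij}$, and have operator norm $|J_{ij}|/|z_{ij}|$.

Define rotations $O_i(t)$ by $\dot O_i=\frac1N\sum_jB_{ij}O_i$ and $O_i(0)=I$. Let $i$ be uniform and let $\xi$ be an independent standard Gaussian. Set
$$Z_t=\lambda\big(X_i(t)+\sigma O_i(t)\xi\big),\qquad\lambda=(1+d\sigma^2)^{-1/2}.$$
Its law is a Gaussian mixture in $\mathcal P$, and $\dot Z_t=\mathbb E_*[B_{ii_*}(Z_t-Z_{t*})]$. This is a Lagrangian path with squared speed at most
$$\frac{\lambda^{-\gamma}}{N^2}\sum_{i<j}\frac{|J_{ij}|^2}{|z_{ij}|^2}\,\mathbb E|z_{ij}+\sqrt2\sigma\xi|^{-\gamma}.$$
Because $\gamma<d$, we have $\mathbb E|z+\sqrt2\sigma\xi|^{-\gamma}\to|z|^{-\gamma}$ as $\sigma\to0$, locally uniformly on $\{z\ne0\}$. By tameness, the length is at most $2\varepsilon$ for small $\sigma$.

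Couple a random vector of law $\mu$ optimally to $X_i(0)$, independently of $\xi$. For small $\sigma$, Corollary 6 joins it to $Z_0$ at cost $C\varepsilon$. At positive times, this connecting path has an independent Gaussian summand and hence a smooth positive density. Treat $\nu$ in the same way, and let $\varepsilon\to0$. ∎

**Remark 2 (the score form).** Suppose that $\gamma\ge-d-1$ and that $\mu,\nu$ have bounded densities with all moments finite. Then the infimum in (1.1), over measurable scores, also vanishes. Indeed, along each path just constructed the densities and their moments are bounded. So $\sup_t\iint|z|^{\gamma+2}f_tf_{t*}<\infty$, and every field of finite action $\int\|J_t\|^2dt$ is integrable.

Parametrize the path at constant speed, and project $J$, in the action norm, onto the closure of $\{A(s-s_*):s\in C_c^\infty([0,1]\times\mathbb R^d)\}$. This preserves (2.1) and does not increase the action. The projection is again of the form $A(s-s_*)$. To see this, take an approximating sequence for which $\Pi(s^n-s^n_*)$ converges almost everywhere. For almost every $t$, Lemma 4 applied to a generic triple shows that $s^n$ converges almost everywhere, after subtraction of null fields $a_n+\lambda_nv$.

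## 5 Consistency of the JKO step

We now return to Problem 1 and show that consistency holds in the same range as non-degeneracy. Part 2 is stated for approximate minimizers, so no existence result is needed.

**Theorem 10.**

1. Let $0<\gamma\le1$ or $\gamma\le-5$, and let $f\in\mathcal P^\circ$. For every $\tau>0$, the unique solution of Problem 1 is $M$.
2. Let $-5<\gamma\le0$. Let $f\in\mathcal P$ be the product of a Maxwellian and $e^h$, where $h$ is a Schwartz function. If $E_\tau(g_\tau)\le\inf E_\tau+o(\tau)$, then for every Schwartz function $\varphi$,
$$\lim_{\tau\to0}\frac1\tau\int\varphi\,(g_\tau-f)=-\mathcal E_f(\nabla\varphi,\nabla\log f).$$
The right-hand side is the weak form of $\int\varphi\,Q(f,f)$.

*Proof.* Part 1 holds because $d_L(f,M)=0$ and $M$ is the unique minimizer of $H$ on $\mathcal P$.

For part 2, note that $\log f-h$ is a linear combination of $1$, $v$ and $|v|^2$. We may therefore replace $\log f$ by $h$ in $\mathcal E_f$ and in integrals against $g-f$.

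We first construct a competitor. Let $\chi(v,v_*)\in[0,1]$ be smooth, symmetric and compactly supported away from the diagonal. Put
$$J^0=-\chi A(\nabla h-\nabla h_*),\qquad f_t=f-t\,\nabla\cdot\Big(f\int J^0f_*\,dv_*\Big).$$
For small $t$ this is a curve in $\mathcal P$ that satisfies (2.1) with $J_t=J^0ff_*/(f_tf_{t*})$. Let $D_\chi$ denote $\mathcal E_f(\nabla h)$ with the extra weight $\chi$. Then
$$d_L^2(f,f_\tau)\le\tau^2(D_\chi+o(1)),\qquad H(f_\tau)=H(f)-\tau D_\chi+o(\tau).$$
Letting $\chi\uparrow1$, we conclude that
$$E_\tau(g_\tau)\le H(f)-\tfrac\tau2\mathcal E_f(\nabla h)+o(\tau).\tag{5.1}$$
Since $H\ge H(M)$, the distance $\ell_\tau=d_L(f,g_\tau)$ tends to zero.

Pinsker's inequality gives $H(g)-H(f)\ge\frac12\|g-f\|_1^2+\int h\,(g-f)$. Apply Lemma 11 of Appendix B to $h+\varphi$, with $\varepsilon\le1/2$, and put $a=\mathcal E_f(\nabla h+\nabla\varphi)^{1/2}+\varepsilon$. For small $\tau$,
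$$E_\tau(g_\tau)-H(f)+\int\varphi\,(g_\tau-f)\ge\frac{\ell_\tau^2}{2\tau}-a\ell_\tau\ge-\frac\tau2a^2.$$
Combining this with (5.1) and letting $\varepsilon\to0$ gives
$$\liminf_{\tau\to0}\frac1\tau\int\varphi\,(g_\tau-f)\ge-\mathcal E_f(\nabla\varphi,\nabla h)-\frac12\mathcal E_f(\nabla\varphi).$$
Replace $\varphi$ by $\pm\lambda\varphi$, divide by $\lambda$, and let $\lambda\downarrow0$. ∎

## 6 Conclusion and discussion

The Landau metric separates densities, and its JKO step reproduces the collision operator, exactly when $-5<\gamma\le0$. The experiments in [8] use $\gamma=0$ and $\gamma=-3$, both of which lie in this range. Outside it, the optimality conditions that formally yield the Landau equation do not describe the global minimizer. Our results do not say whether a particular training algorithm will find the shortcuts.

For hard potentials the collapse comes from large velocities. It persists for the kernels $(1+|z|^2)^{\gamma/2}|z|^2\Pi(z)$ of [5], since these dominate $A$. The variational characterization in [5] is unaffected, because it takes no infimum over curves. Non-degeneracy can be restored by imposing a fixed bound $\int|v|^{2+\gamma}d\mu_t\le R$ on all paths. The proof of Theorem 3 then bounds their length below by $cR^{-1/2}\zeta$.

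We have not determined the exact order of $d_N$ for $\gamma\le-5$, where we prove only that it tends to zero no faster than $\kappa_N^{-1/2}$. Also, Theorem 10 concerns a single step, and we do not address convergence of the iterated scheme.

## Appendix A. Proof of Proposition 2

Write $U_t=U_{\mu_t}$ and $y_t=y_{\mu_t}$, and define
$$\sigma_t(y)=\frac12\iint\big(\mathbf 1_{\{y<b\}}-\mathbf 1_{\{y<b_*\}}\big)\,e\cdot J_t\,d\mu_td\mu_t.$$
For a bounded interval $I$, we have $\|\sigma_t\|_{L^1(I)}\le\iint\min(|I|,|z|)|J_t|\,d\mu_td\mu_t$, which is integrable in $t$.

By a cutoff and dominated convergence, (2.1) extends to smooth $\varphi$ with bounded first and second derivatives. Take $\varphi(v)=\int\chi(y)(b-y)_+dy$ with $\chi\in C_c^\infty(\mathbb R)$. This shows that $U_{t'}-U_t=\int_t^{t'}\sigma_r\,dr$ in $L^1(I)$. Hence $t\mapsto U_t$ is absolutely continuous in $L^1(I)$, with derivative $\sigma_t$ almost everywhere.

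Suppose first that $\psi\ge0$ has compact support. By Lemma 1, the image $\rho_t$ of $\psi\,dx$ under $y_t$ has density at most $\|\psi\|_\infty$ and is supported in a fixed bounded interval. Using $y_t(x)$ as a competitor in the definition of $V_{\mu_{t'}}(x)$ gives
$$\Phi(\mu_{t'})-\Phi(\mu_t)\ge\int(U_{t'}-U_t)\,d\rho_t\qquad\text{for all }t,t'.$$
Exchanging $t$ and $t'$ shows that $\Phi(\mu_t)$ is absolutely continuous. Let $t$ be a time at which both $\Phi(\mu_t)$ and $U_t$ are differentiable. Dividing by $t'-t$ and letting $t'\to t$ from either side gives
$$\frac d{dt}\Phi(\mu_t)=\int\sigma_t\,d\rho_t=\frac12\iint\big(s_{\mu_t}(v)-s_{\mu_t}(v_*)\big)\cdot J_t\,d\mu_td\mu_t.$$
The last equality is Fubini's theorem, justified by (3.2). For general $\psi$, the integrated identity follows by linearity and dominated convergence, again using (3.2). ∎

## Appendix B. A lemma for Theorem 10

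**Lemma 11.** Let $\gamma$ and $f$ be as in part 2 of Theorem 10. For every Schwartz function $\varphi$ and every $\varepsilon>0$, there is $r_0>0$ such that each density $g\in\mathcal P$ with $d_L(f,g)<r_0$ satisfies
$$\Big|\int\varphi\,(g-f)\Big|\le\big(\mathcal E_f(\nabla\varphi)^{1/2}+\varepsilon\big)\,d_L(f,g)+\varepsilon\|g-f\|_1^2.$$

*Proof. Step 1: plane waves.* Fourier inversion in polar coordinates gives
$$\varphi(v)=\int_{S^{d-1}}\varphi_e(e\cdot v)\,de,\qquad\varphi_e(y)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat\varphi(re)\exp(iry)\,|r|^{d-1}dr.$$
The real functions $\varphi_e$ and $\varphi_e'$ vanish at infinity. Moreover $|\varphi_e''(y)|\le C/(1+y^2)$ uniformly in $e$, because $|r|^{d+1}\hat\varphi(re)$ is bounded in $W^{2,1}(\mathbb R)$. Two integrations by parts give
$$\int\varphi\,(g-f)=\int_{S^{d-1}}\int_{\mathbb R}\varphi_e''\,(U_g^e-U_f^e)\,dy\,de.\tag{B.1}$$

*Step 2: comparison with a nonlinear functional.* The one-dimensional marginals of $f$ are continuous and uniformly bounded. Let $\Lambda$ be at least twice this bound. For each $e$, the map $y_f$ is then a $C^1$ bijection of $\mathbb R$ with $1\le y_f'\le2$, and
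$$U_f(y)-\tfrac\Lambda2(y-x)^2\le V_f(x)-\tfrac\Lambda4(y-y_f(x))^2.\tag{B.2}$$
Take $\psi_e=(\varphi_e''\circ y_f)\,y_f'$ in (3.1). Its $L^1$ and $L^\infty$ norms are bounded independently of $e$ and $\Lambda$. From now on, $\Phi$ and $s_\mu$ denote the integrals over $e$ of the resulting objects. A change of variables gives $s_f=\nabla\varphi$.

The function $w=U_g-U_f$ has Lipschitz constant at most $\|g-f\|_1$. By (B.2),
$$0\le V_g(x)-V_f(x)-w(y_f(x))\le\|g-f\|_1^2/\Lambda.$$
Integrate against $\psi_e$ and use (B.1). For a sufficiently large $\Lambda$, which we now fix,
$$\Big|\Phi(g)-\Phi(f)-\int\varphi\,(g-f)\Big|\le\varepsilon\|g-f\|_1^2.\tag{B.3}$$

*Step 3: the mobility near $f$.* We claim that
$$\limsup_{\mu\in\mathcal P,\ \zeta(\mu,f)\to0}\mathcal E_\mu(s_\mu)\le\mathcal E_f(\nabla\varphi).\tag{B.4}$$
Evaluating (B.2) at $y_\mu(x)$ and using its maximality gives $|y_\mu-y_f|^2\le8\zeta(\mu,f)/\Lambda$. Hence $\|s_\mu-\nabla\varphi\|_\infty\le C\zeta(\mu,f)^{1/2}$.

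Split $\mathcal E_\mu(s_\mu)$ by a continuous cutoff into parts supported in $\{|z|\le\delta\}$ and $\{|z|\ge\delta/2\}$. If $\gamma>-4$, the first part is at most $C\delta^{\gamma+4}$, by (3.2). If $-5<\gamma\le-4$, it is at most $C\Lambda^2\delta^{\gamma+5}$, by (3.3), (3.4) and the Cauchy–Schwarz inequality in $e$. Both bounds are uniform in $\mu$.

In the second part the kernel is at most $C_\delta(1+|z|^2)$, so $s_\mu$ may be replaced by $\nabla\varphi$ with vanishing error. The resulting integrand is continuous and grows at most quadratically. Since $\mu\to f$ weakly with equal second moments, its integral converges to a limit no larger than $\mathcal E_f(\nabla\varphi)$. Letting $\delta\to0$ proves (B.4).

By Theorem 3 and (B.4), there is $r_0>0$ such that
$$\sup_t\mathcal E_{\mu_t}(s_{\mu_t})^{1/2}\le\mathcal E_f(\nabla\varphi)^{1/2}+\varepsilon$$
along every path from $f$ of length less than $r_0$. Integrate the identity of Proposition 2 over $e$, apply the Cauchy–Schwarz inequality, and take the infimum over such paths ending at $g$. Together with (B.3), this proves the lemma. ∎
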